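# Instance-Optimal Convergence of a Shifted (GOP) Algorithm for Smooth Optimization Problems on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Liu–Floudas reformulation of the problem of minimizing a $C^2$ function over the unit cube, we determine how many (GOP) cuts are needed to certify the minimum to a given accuracy. The answer is a sum of explicit integrals over the faces of the cube, up to constants depending only on the dimension and on a normalized Hessian bound. The (GOP) algorithm can be exponentially slower than this. In one variable, at an endpoint minimizer with zero slope and positive curvature, its iteration count oscillates between the orders $\varepsilon^{-1/4}$ and $\varepsilon^{-1/2}$, although $O(\log(1/\varepsilon))$ cuts suffice. An explicit shift of the primal point and of the multiplier makes the algorithm optimal, up to such constants, for every function and every accuracy.

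**Keywords:** GOP algorithm, iteration complexity, instance optimality.

## 1. Introduction

The (GOP) algorithm of Floudas and Visweswaran [1], [2] solves biconvex programs by alternating between a primal problem and a relaxed dual problem. Each primal problem supplies one linearized Lagrange function, or *cut*, to the relaxed dual. Liu and Floudas [3] extended the method to smooth programs by duplicating the variables. We consider their construction for the problem

$$F^*=\min_{x\in X}F(x),\qquad X=[0,1]^n, \tag{GP}$$

with no further constraints. Any box can be rescaled to $X$ beforehand. We assume throughout that $F$ is $C^2$ near $X$ and that, for some $\alpha>0$ and $K\ge2$,

$$-2\alpha I\preceq\nabla^2F(x)\preceq K\alpha I\qquad(x\in X). \tag{1}$$

The reformulated problem is

$$\min_{x,y\in X}\ F(x)+\alpha x^Tx-\alpha y^Tx\quad\text{subject to}\quad x-y=0. \tag{ROP}$$

In [4] it is proved that the (GOP) converges on (ROP) if the optimal multipliers are selected in a locally bounded way. No rate is given there. It is natural to ask how many cuts a given function $F$ requires, and whether the (GOP) manages with that many.

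The closest earlier results concern Lipschitz optimization, where the corresponding quantity is

$$\int_X(F(y)-F^*+\varepsilon)^{-n}\,dy. \tag{2}$$

Hansen, Jaumard and Lu [5] showed for $n=1$ that (2) governs both Piyavskii's algorithm and the best certificate. The upper bounds were extended to all $n$ in [6] and [7]. When the Lipschitz constant is strictly overestimated, a lower bound matching up to a logarithm was proved in [7], and Zhao [8] removed the logarithm. Related estimates for branch-and-bound methods appear in work on the cluster problem [9], [10].

The integral (2) does not answer our question. The cuts of (ROP) become one-sided near the boundary of $X$, and this can change the count from a power of $1/\varepsilon$ to a logarithm. Put $\delta(t)=\min\{t,1-t\}$. For a face $\Phi$ of $X$, let $I(\Phi)$ be the set of coordinates that vary on $\Phi$. Define

$$J(\varepsilon)=\sum_{\Phi}\int_\Phi\ \prod_{j\in I(\Phi)}\frac{\alpha\,\delta(y_j)}{F(y)-F^*+\varepsilon}\ dy. \tag{3}$$

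The sum is over all faces, including $X$, and each vertex contributes 1. We prove the following.

- Every certificate of accuracy $\varepsilon$ has at least $J(\varepsilon)/C$ cuts, whatever points and multipliers are used (Theorem 1).
- A shifted algorithm, (SGOP), stops within $CJ(\varepsilon)$ iterations (Theorem 2). In both results $C$ depends only on $n$ and $K$, and nothing is assumed about the minimizers.
- The original (GOP) has the optimal order if all minimizers satisfy strict complementarity and at least one is not a vertex (Theorem 3).
- Without strict complementarity the (GOP) may have no convergence exponent, and may use exponentially more cuts than necessary (Theorem 4).

We count iterations of the algorithm in the form given in [4], with the relaxed dual solved exactly. The lower bound concerns (GOP) cuts and does not apply to other underestimators. Its proof bounds the mass that one cut can cover, a strategy used for Lipschitz functions in [8]. The upper bounds use packing by levels, as in [6], [7]. Choosing among degenerate multipliers [11] and cutting at a displaced point [12] are known acceleration devices. What is new here is formula (3), a shift that attains it, and the analysis of the failure of the unshifted method.

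## 2. A Shifted Primal-Relaxed Dual Approach

Dividing $F$ and $\varepsilon$ by $\alpha$, we take $\alpha=1$ from now on. The Lagrange function of (ROP) is

$$L(x,y,\lambda)=F(x)+x^T(x-y)+\lambda^T(x-y).$$

As in [4], a point $z\in X$ and a multiplier $\lambda\in R^n$ define

$$H(x,y)=L(z,z,\lambda)+\nabla_xL(z,y,\lambda)^T(x-z)+\nabla_yL(z,z,\lambda)^T(y-z)$$

and the cut $c(y)=\min_{x\in X}H(x,y)$. We call $\lambda$ *optimal at* $z$ if $(z,\lambda)$ is a saddle point of $L(\cdot,z,\cdot)$ on $X\times R^n$. It is convenient to replace $\lambda$ by $p=2z+\nabla F(z)+\lambda$, and to write

$$e(p,t)=(1-t)(t-p)^++t(p-t)^+\qquad(p\in R,\ 0\le t\le1).$$

**LEMMA 1.** *The cut defined by $(z,p)$ is*

$$c(y)=F(z)+\nabla F(z)^T(y-z)-|y-z|^2-\sum_je(p_j,y_j), \tag{4}$$

*and for $y\in X$,*

$$\sum_je(p_j,y_j)\le F(y)-c(y)\le K|y-z|^2+\sum_je(p_j,y_j). \tag{5}$$

*The multiplier is optimal at $z$ if and only if $p_j=z_j$ when $0<z_j<1$, $p_j\ge0$ when $z_j=0$, and $p_j\le1$ when $z_j=1$.*

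*Proof.* We have $\nabla_xL(z,y,\lambda)=p-y$ and $\nabla_yL(z,z,\lambda)=\nabla F(z)+z-p$. Hence

$$H(x,y)=F(z)+\nabla F(z)^T(y-z)-|y-z|^2-(y-p)^T(x-y).$$

Minimizing over each $x_j\in[0,1]$ gives (4). Taylor's theorem and (1) give (5). Finally, $L(\cdot,z,\lambda)$ is convex, so $z$ minimizes it exactly when $(p-z)^T(x-z)\ge0$ on $X$. The other saddle inequality is trivial. ∎

The multiplier exhibited in [4, Lemma 1] is $p=z$. Both algorithms considered here have the following steps.

(1) Choose $y^1\in X$ and $\varepsilon>0$, and put $k=1$.

(2) Choose $z^k\in X$ and an optimal $p^k$ at $z^k$. Let $c_k$ be their cut.

(3) Put $m_k=\max_{i\le k}c_i$ and $\nu_k^-=\min_Xm_k$. Let $y^{k+1}$ be any minimizer of $m_k$ on $X$.

(4) Put $\nu_k^+=\min_{i\le k}F(z^i)$. Stop if $\nu_k^+-\nu_k^-\le\varepsilon$. Otherwise increase $k$ and return to step 2.

For $k\ge2$ the *residual* is $r_k=F(y^k)-\nu^-_{k-1}$. It satisfies

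$$F(y^k)-F^*\le r_k\le F(y^k)-c_i(y^k)\qquad(i<k). \tag{6}$$

The **(GOP)** takes $z^k=y^k$ and $p^k=P(y^k)$, where $P$ is a bounded selection of optimal multipliers.

The **(SGOP)** takes $z^1=p^1=y^1$. For $k\ge2$ it puts

$$\rho_k=\sqrt{\theta r_k},\qquad\theta=\frac1{32nK}.$$

Let $(b_j,\sigma_j)=(0,1)$ if $y^k_j\le1/2$, and $(b_j,\sigma_j)=(1,-1)$ otherwise. Call $j$ *free* if $\delta(y_j^k)>\rho_k$, and *fixed* otherwise. Then set

$$\begin{aligned}
&z_j^k=p_j^k=y_j^k+\sigma_j\rho_k^2/\delta(y_j^k)&&(j\text{ free}),\\
&z_j^k=b_j,\quad p_j^k=b_j+\sigma_j\min\{1,\max\{2\rho_k,\tfrac12\sigma_j\partial_jF(z^k)\}\}&&(j\text{ fixed}).
\end{aligned}$$

Since $e\le1/4$ on $[0,1]^2$, (5) and (6) with $i=1$ give $r_k\le2nK$. Thus $\rho_k\le1/4$, so $z^k\in X$, and $p^k$ is optimal at $z^k$ by Lemma 1. The (SGOP) therefore adds one ordinary (GOP) cut per iteration. It needs only the bound $K$ and one extra value of $F$ per iteration.

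A finite family of cuts, with arbitrary $z\in X$ and $p\in R^n$, is an *$\varepsilon$-certificate* if its maximum is at least $F^*-\varepsilon$ on $X$. Let $N^*(\varepsilon)$ be the least size of such a family. On stopping, either algorithm holds an $\varepsilon$-certificate.

We write $D=F-F^*+\varepsilon$ and $d\mu_\Phi=\prod_{j\in I(\Phi)}\delta(y_j)\,dy$, so that $J=\sum_\Phi\int D^{-\dim\Phi}d\mu_\Phi$. The letter $R$, used as a level, ranges over the integer powers of 2. In Theorems 1 and 2 and their proofs, $C$ denotes constants depending only on $n$ and $K$.

## 3. A Lower Bound on the Number of Cuts

We first need some estimates in one variable. For $p\in[0,1]$ let $q=\delta(p)$ and

$$A(p,R)=\{t\in[0,1]:e(p,t)\le R\},\qquad\varphi(p,R)=\frac1R\int_{A(p,R)}\delta(t)\,dt.$$

For $0<R\le q^2$, let $A_0(p,R)$ consist of the $t\in A(p,R)$ with $|t-p|\le2R/q$ and $\delta(t)\ge q/2$. Define $\psi(p,R)$ like $\varphi(p,R)$, but integrating over $A\setminus A_0$.

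**LEMMA 2.** *The quantities $\varphi(p,R)$, $\sum_{R\ge q^2}\varphi(p,R)$ and $\sum_{R\le q^2}\psi(p,R)$ are bounded by an absolute constant.*

*Proof.* By symmetry let $p=q\le1/2$. We split $A$ into four parts. The first two are ignored if $q=0$.

| Part of $A$ in | Consequence of $e(p,t)\le R$ | Bound on $\int\delta$ |
|---|---|---|
| $[0,q/2]$ | $t\le2R/q$ | $\min\{q^2/8,\ 2R^2/q^2\}$ |
| $[q/2,q]$ | $q-t\le2R/q$ | $\min\{q^2/2,\ 2R\}$ |
| $[q,3/4]$ | $t-q\le4R$ | $4R(q+4R)$ |
| $[3/4,1]$ | $1-t\le4R$ | $8R^2$ |

If $R\le q^2$, then $\varphi\le12$. The two middle parts then lie in $A_0$, so $\psi\le2R/q^2+8R\le4R/q^2$. If $q^2\le R\le1$, then $\varphi\le q^2/R+28\sqrt R$. If $R\ge1$, then $\varphi\le1/R$. Summing geometric series completes the proof. ∎

**THEOREM 1.** *Under (1), $J(\varepsilon)\le CN^*(\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* Fix a face $\Phi$ of dimension $d\ge1$ and a cut $c$. Let $U=\{y\in\Phi:c(y)\ge F^*-\varepsilon\}$. We show that

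$$\int_UD^{-d}\,d\mu_\Phi\le C. \tag{7}$$

The sets $U$ of a certificate cover $\Phi$, there are $3^n$ faces, and $N^*\ge1$. So (7) implies the theorem.

By (5), $e(p_j,y_j)\le D(y)$ on $U$. This remains true after projecting $p$ onto $X$, so we assume $p\in X$. Put $U_R=\{y\in U:R/2<D(y)\le R\}$. The integral in (7) is at most $2^d\sum_RT_R$, where

$$T_R=R^{-d}\mu_\Phi(U_R)\le\prod_{j\in I(\Phi)}\varphi(p_j,R)\le C.$$

Let $q=\min_{j\in I(\Phi)}\delta(p_j)$ and $\eta=(16nK)^{-2}$. Lemma 2, applied to a coordinate attaining $q$, gives $\sum_{R\ge q^2}T_R\le C$. There are at most $C$ levels with $\eta q^2<R<q^2$.

It remains to treat $R\le\eta q^2$. The points of $U_R$ with $y_j\notin A_0(p_j,R)$ for some $j\in I(\Phi)$ contribute at most $C\sum_j\psi(p_j,R)$ to $T_R$. These contributions have a bounded sum by Lemma 2.

Suppose that $U_R$ contains a point $y$ with $y_j\in A_0(p_j,R)$ for all $j\in I(\Phi)$. For these $j$,

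$$\delta(y_j)\ge q/2\ge\sqrt R,\qquad|y_j-p_j|\le2R/q\le2\sqrt{\eta R}.$$

We can move $y_j$ by $\pm\sqrt R$ without leaving $X$. Since $D\ge0$ and $D(y)\le R$, Taylor's theorem gives $|\partial_jF(y)|\le(1+K/2)\sqrt R\le K\sqrt R$. Let $\bar p$ be the projection of $p$ onto $\Phi$. Then

$$|D(\bar p)-D(y)|\le2nK\sqrt\eta\,R+2nK\eta R\le R/4.$$

Hence $R/4<D(\bar p)\le5R/4$. As $\bar p$ does not depend on $R$, this occurs for at most three levels, and each of them has $T_R\le C$. This proves (7). ∎

## 4. Convergence Rate of (SGOP) for (ROP)

The reflection $t\mapsto1-t$ in any coordinate preserves (1), (4) and the shift rule. When examining an iteration we may therefore assume that all $\sigma_j=1$. Then $b_j=0$ and $\delta(y_j^k)=y_j^k$.

Let $Q_k$ be the set of $y\in X$ such that $y_j=b_j$ for fixed $j$ and $|y_j-y_j^k|\le\rho_k$ for free $j$. Note that $z^k\in Q_k$.

**LEMMA 3.** *For $k\ge2$ and $y\in Q_k$, $F(y)-\nu_{k-1}^-\le(n+2)r_k$.*

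*Proof.* We have $F\ge F(y^k)-r_k$ on $X$. Every coordinate of $y^k$ can be increased by $\rho_k$ within $X$, and every free coordinate can also be decreased by $\rho_k$. By Taylor's theorem,

$$-\rho_k\partial_jF(y^k)\le r_k+K\rho_k^2/2$$

for all $j$, and the same bound holds for $\rho_k|\partial_jF(y^k)|$ when $j$ is free. In passing from $y^k$ to $y$, each coordinate moves by at most $\rho_k$, and fixed coordinates do not increase. Thus

$$F(y)\le F(y^k)+nr_k+nK\rho_k^2\le F(y^k)+(n+1)r_k.\qquad∎$$

The next lemma is the reason for the shift. The new cut is effective on both sides of $y^k$, over a distance that grows as $y^k$ approaches the boundary.

**LEMMA 4.** *Let $l>k\ge2$ and $r_k>0$. If*

$$|y_j^l-y_j^k|\le s_j:=\frac{\rho_k^2}{\max\{\delta(y_j^k),\rho_k\}}\qquad\text{for all }j,$$

*then $r_l\le r_k/2$.*

*Proof.* Write $y=y^l$, $z=z^k$, $p=p^k$, $\rho=\rho_k$ and $g=\nabla F(z)$. For all $j$ we have $y_j\le p_j$ and $|y_j-z_j|\le2\rho$. For free $j$,

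$$e(p_j,y_j)=y_j(p_j-y_j)\le(y_j^k+s_j)\,2s_j\le4\rho^2.$$

For fixed $j$ we have $y_j\le2\rho$ and $p_j\le2\rho+g_j^+/2$, so

$$e(p_j,y_j)\le p_jy_j\le4\rho^2+g_j^+y_j/2.$$

Obtain $\tilde y\in X$ from $y$ by setting to zero the fixed coordinates with $g_j>0$. Expanding $F(y)$ and $F(\tilde y)$ about $z$ gives

$$\sum_{j\text{ fixed}}g_j^+y_j\le F(y)-F(\tilde y)+4nK\rho^2\le F(y)-F^*+4nK\rho^2.$$

It now follows from (5), (6) and $K\ge2$ that

$$r_l\le F(y)-c_k(y)\le8nK\rho^2+\tfrac12(F(y)-F^*)\le\tfrac14r_k+\tfrac12r_l.\qquad∎$$

**THEOREM 2.** *Under (1), for every $\varepsilon>0$, every starting point and every choice of minimizers in step 3, the (SGOP) stops after $N(\varepsilon)\le CJ(\varepsilon)$ iterations. Consequently*

$$C^{-1}J(\varepsilon)\le N^*(\varepsilon)\le N(\varepsilon)\le CJ(\varepsilon).$$

*Proof.* We count the iterations $k\ge2$ at which the algorithm does not stop. For these, Lemma 3 gives

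$$\varepsilon<F(z^k)-\nu^-_{k-1}\le(n+2)r_k.$$

Sort them into classes according to:

- the level $R$ with $R/2<r_k\le R$;
- the vector $\sigma$ and the set of free coordinates;
- for each fixed $j$, whether $\delta(y_j^k)\le\frac12\sqrt{\theta R}$.

There are at most $8^n$ classes at each level, and only levels $R>\varepsilon/(n+2)$ occur. The sets $Q_k$ of one class lie in a common face $\Phi$, whose dimension $d$ is the number of free coordinates. For faces of positive dimension put

$$W_\Phi(R)=R^{-\dim\Phi}\,\mu_\Phi\{y\in\Phi:F(y)-F^*\le(n+3)R\}.$$

Let $k<l$ belong to the same class, and take all $\sigma_j=1$. Then $r_l>r_k/2$, so Lemma 4 provides a $j$ with $|y^l_j-y^k_j|>s_j$. Fixed coordinates differ by at most $\frac12\sqrt{\theta R}<\rho_k$. Hence $j$ is free, and

$$|(y_j^l)^2-(y_j^k)^2|\ge y_j^k\,|y_j^l-y_j^k|>\rho_k^2>\theta R/2. \tag{8}$$

*Classes with $d\ge1$.* Consider the boxes

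$$\{y\in\Phi:(y_j^k)^2-\theta R/2\le y_j^2\le(y_j^k)^2\text{ for all free }j\}.$$

By (8), the boxes of one class are disjoint. Since $(y_j^k)^2>\rho_k^2>\theta R/2$ for free $j$, each box has $\mu_\Phi$-measure $(\theta R/4)^d$ and lies in the corresponding $Q_k$. By Lemma 3, $F-F^*\le(n+2)R$ on it. The class thus has at most $CW_\Phi(R)$ members.

*Classes with $d=0$.* Such a class has only one member $k$, because there is no free coordinate. Here $z^k$ is a vertex, which we take to be 0. Put $g=\nabla F(0)$ and $\gamma=\min_jg_j$.

Suppose that $\gamma\le4\rho_k$. Let $E$ be the edge from 0 along a coordinate attaining $\gamma$. On the first $\rho_k$ of its length,

$$F-F^*\le(n+2)r_k+(4+K/2)\rho_k^2\le(n+3)R.$$

This segment has $\mu_E$-measure $\rho_k^2/2>\theta R/4$. So the size of the class is at most $CW_E(R)$.

Suppose instead that $\gamma>4\rho_k$. Then $p_j^k=\min\{1,g_j/2\}$, and (4) gives

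$$c_k(y)=F(0)+\sum_j(g_j-p_j^k)y_j\ge F(0)\qquad\text{if }0\le y_j\le p_j^k\text{ for all }j.$$

Any later iteration $l$ with $z^l=0$ and $\gamma>4\rho_l$ has $y^l_j\le\rho_l\le p_j^k$ for all $j$. Then $\nu_{l-1}^-\ge F(0)\ge\nu_l^+$, and the algorithm stops. This case therefore accounts for at most one counted iteration per vertex, over all levels together.

Adding the first and the last iteration, we obtain

$$N(\varepsilon)\le2+2^n+C\sum_{\dim\Phi\ge1}\ \sum_{R>\varepsilon/(n+2)}W_\Phi(R).$$

A point $y\in\Phi$ contributes to the inner sum only at levels $R\ge D(y)/(2n+6)$. That sum is therefore at most $C\int D^{-\dim\Phi}d\mu_\Phi$. Since $J\ge2^n$, we get $N\le CJ$. Theorem 1 gives the remaining inequality. ∎

From here on constants may depend on $F$, and $\varepsilon$ is small. We write $a\asymp b$ if $a/b$ lies between two positive constants. All minimizers referred to are global.

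**COROLLARY 1.**

*(a) Suppose that every minimizer is a vertex at which no partial derivative of $F$ vanishes. Then the (SGOP) terminates finitely even with $\varepsilon=0$.*

*(b) In every other case $N^*(\varepsilon)$ is at least of order $\log(1/\varepsilon)$. In particular, no finite family of cuts gives the exact bound $F^*$.*

*(c) In case (b), suppose that there are finitely many minimizers $x^*$, and that $F(y)-F^*\ge\kappa|y-x^*|^2$ for $y\in X$ near each of them, with $\kappa>0$. Let $d$ be the largest number of coordinates of a minimizer that lie in $(0,1)$. Then $N^*(\varepsilon)\asymp\varepsilon^{-d/2}$ if $d\ge1$, and $N^*(\varepsilon)\asymp\log(1/\varepsilon)$ if $d=0$.*

*Proof.* In (a), $D(y)$ is at least a constant times $|y-x^*|$ near each minimizer $x^*$. The integrands in (3) are therefore bounded uniformly in $\varepsilon$. The iterates do not depend on $\varepsilon$, so Theorem 2 shows that the gap vanishes after a bounded number of iterations.

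Suppose that a minimizer $x^*$ lies in the relative interior of a face of dimension $d\ge1$. On that face $D\le\varepsilon+K|y-x^*|^2/2$. The ball of radius $\sqrt\varepsilon$ about $x^*$ then contributes at least a constant times $\varepsilon^{-d/2}$ to $J$. If a partial derivative vanishes at a minimizing vertex, the corresponding edge contributes at least $\int_0^{1/2}t\,(\varepsilon+Kt^2/2)^{-1}dt$. This proves (b) and the lower bounds in (c).

For the upper bounds, let $x^*$ have $d'$ coordinates in $(0,1)$, and let $\Phi\ni x^*$ have dimension $m\ge1$. The density of $\mu_\Phi$ is at most $|y-x^*|^{m-d'}$. A neighbourhood of $x^*$ in $\Phi$ thus contributes at most a constant times

$$\int_0^1t^{2m-d'-1}(t^2+\varepsilon)^{-m}dt.$$

This is $O(\varepsilon^{-d'/2})$ for $d'\ge1$ and $O(\log(1/\varepsilon))$ for $d'=0$. The rest of $X$ contributes $O(1)$. ∎

## 5. Convergence Rate of (GOP) for (ROP)

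Let $N_G(\varepsilon)$ be the number of iterations of the unshifted algorithm. Constants may now also depend on the selection $P$. A minimizer $x^*$ satisfies *strict complementarity* if $\partial_jF(x^*)\ne0$ whenever $x_j^*\in\{0,1\}$.

**THEOREM 3.** *Under (1), $N_G(\varepsilon)=O(\int_XD^{-n}dy)$. If all minimizers satisfy strict complementarity and at least one is not a vertex, then $N_G(\varepsilon)\asymp N^*(\varepsilon)$.*

*Proof.* The first assertion follows by the packing argument of [6], [7], which we recall. An optimal multiplier satisfies $e(p_j,t)\le(1+|p_j|)|t-z_j|$. By (5) and (6), there is a constant $\Lambda$ with

$$r_l\le\Lambda|y^l-y^k|_\infty\qquad(k<l). \tag{9}$$

An iteration $k\ge2$ that does not stop has $\varepsilon<r_k\le\Lambda$. The iterates with $R/2<r_k\le R$ are $R/(2\Lambda)$-separated and satisfy $F-F^*\le R$. Since $F$ is Lipschitz, their number is

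$$O\big(R^{-n}\operatorname{vol}\{y\in X:F(y)-F^*\le C'R\}\big)$$

for some constant $C'$. Summation over $R>\varepsilon$ proves the first assertion.

Now assume strict complementarity. Let $x^*$ be a minimizer, $\Phi$ the smallest face containing it, $d=\dim\Phi$, and $\pi$ the projection onto $\Phi$. On a product neighbourhood of $x^*$ in $X$ there is a $\kappa>0$ with

$$D(y)\ge D(\pi y)+\kappa|y-\pi y|,\qquad\delta(y_j)\ge\kappa\quad(j\in I(\Phi)).$$

Integrate first over the $n-d$ normal variables. The integral of $D^{-n}$ over this neighbourhood is then $O(\int D^{-d}d\mu_\Phi)$ if $d\ge1$, and $O(\log(1/\varepsilon))$ if $d=0$. Finitely many such neighbourhoods cover the minimizers, so $N_G=O(J+\log(1/\varepsilon))$. Theorem 1 and Corollary 1(b) finish the proof. ∎

Strict complementarity cannot be replaced by quadratic growth, as the next theorem shows. It applies, for instance, to $F(x)=x^2$.

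**THEOREM 4.** *Let $n=1$ and assume (1). Suppose that $0$ is the unique minimizer, with $F'(0)=0$ and $F''(0)>0$. Then $N^*(\varepsilon)\asymp\log(1/\varepsilon)$. However, for every starting point, selection $P$ and choice of minimizers in step 3, there are a sequence $t_i\downarrow0$ with $t_{i+1}\asymp t_i^2$ and a constant $C_2$ such that, for large $i$,*

$$N_G(\varepsilon)\asymp1/t_i\qquad\text{whenever}\qquad C_2t_i^4\le\varepsilon<t_i^2/4.$$

*The constants may depend on the run. Moreover,*

$$\liminf_{\varepsilon\to0}\frac{\log N_G(\varepsilon)}{\log(1/\varepsilon)}=\frac14,\qquad\limsup_{\varepsilon\to0}\frac{\log N_G(\varepsilon)}{\log(1/\varepsilon)}=\frac12.$$

*Proof.* The order of $N^*$ is given by Corollary 1(c). Normalize $F(0)=0$, so that $F(y)\asymp y^2$, and run the algorithm without stopping. Call $\Delta=-\nu^-_{k-1}\ge0$ the *depth* of the iterate $y=y^k$. Its residual is $r=F(y)+\Delta$. By (9) and compactness $r_k\to0$, so both the iterates and their depths tend to 0.

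*The cuts.* Write $c_z$ for the cut at $z$, and put $E_z=F-c_z$. Note that $E_z(z)=0$. For $0<z<1$, (4) reads

$$c_z(y)=F(z)+F'(z)(y-z)-(1-z)(y-z)^+-z(z-y)^+.$$

Choose $\tau\in(0,1/4]$ such that $F''>0$ and $F'\le1/4$ on $[0,\tau]$. For $0<z\le\tau$, the cut $c_z$ has positive slope to the left of $z$ and negative slope to the right. For $z>\tau$,

$$c_z(y)\le F(z)+F'(z)(y-z)-(y-z)^2.$$

At $y=0$ the right side equals $-\int_0^z(F''(s)+2)s\,ds\le-\tau^2$. Hence there is a $\tau'\in(0,\tau]$ such that all cuts with $z>\tau$ are at most $-\tau^2/2$ on $[0,\tau']$.

Decreasing $\tau'$ if necessary, we also have $c_0(y)=-\beta y$ on $[0,\tau']$. Here $\beta=P(0)$ if $P(0)>0$, and $\beta=1$ if $P(0)=0$. For $y\in[0,\tau']$ these formulas give

$$E_z(y)\asymp y-z\quad(0\le z<y),\qquad z(z-y)\le E_z(y)\le Kz(z-y)\quad(y<z\le\tau). \tag{10}$$

*The splitting rule.* Eventually all iterates lie below $\tau'$ and have depth less than $\tau^2/2$. From then on only cuts with $z\le\tau$ are active at them.

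The point 0 must occur as an iterate. Otherwise there would be arbitrarily late positive iterates smaller than all their predecessors. All active cuts would be strictly increasing at such an iterate, contradicting its minimality.

Call an iterate *late* if it comes after this stage and after 0 has occurred. Every $m_k$ is negative just to the right of 0, so depths are positive. Since $m_k\ge0$ at earlier iterates, a late iterate $y$ is a new point. Let $s<y<s'$ be its neighbours among the earlier iterates.

As $y$ is an interior minimizer, some active cut decreases at $y$ and another increases. Thus $r=E_a(y)=E_b(y)$ for earlier iterates $a\le s$ and $s'\le b\le\tau$. Also $r\le E_s(y)$ and $r\le E_{s'}(y)$. By (10),

$$y-s\asymp s'(s'-y)\asymp r=F(y)+\Delta. \tag{11}$$

Let $t_1>t_2>\cdots$ be the late iterates that are smaller than all earlier positive iterates. For $y=t_{i+1}$ we have $s=0$ and $s'=t_i$, so (11) gives $t_{i+1}\asymp t_i^2$.

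Every iterate in $(0,t_i)$ comes after $t_i$, and by (11) it satisfies $y-s\le C_1t_i^2$. By induction, at every stage:

$$\text{consecutive iterates in }[0,t_i)\text{ are at most }C_1t_i^2\text{ apart.} \tag{12}$$

*The lower bound.* Let $i$ be large and put $u=t_i/(2K)$. By (10) and the choice of $\tau'$, we have $c_z(u)\le-t_i^2/4$ whenever $z\ge t_i$ or $z\le u/2$. If $\varepsilon<t_i^2/4$, the algorithm therefore cannot stop before it has an iterate in $(u/2,t_i)$. By (12), this takes at least $u/(2C_1t_i^2)\asymp1/t_i$ iterations.

*The upper bound.* We divide the late iterates into three kinds.

1. Those with $y\ge t_i$. By (11), the distance from $y$ to all earlier iterates is at least a constant times $y^2$. Each interval $[w,2w]$ thus contains $O(1/w)$ of them, and there are $O(1/t_i)$ in total.

2. Those with $s'=t_i$. They form an increasing sequence. By (11), its steps are at least a constant times $\max\{y^2,t_i(t_i-y)\}\ge t_i^2/4$. There are $O(1/t_i)$ of them.

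3. Those with $s'<t_i$. By (10) and (12),
$$\Delta\le Ks'(s'-y)-F(y)\le KC_1t_i^2(y+C_1t_i^2)-F(y)\le C_2t_i^4.$$
The last step uses $F(y)\asymp y^2$.

So only $O(1/t_i)$ iterates have depth greater than $C_2t_i^4$. Once 0 has occurred, $\nu_k^+=0$, and the algorithm stops as soon as the next iterate has depth at most $\varepsilon$. Hence $N_G(\varepsilon)=O(1/t_i)$ for $\varepsilon\ge C_2t_i^4$.

*The exponents.* Taking $\varepsilon=C_2t_i^4$ gives $N_G\asymp\varepsilon^{-1/4}$, and taking $\varepsilon=t_i^2/5$ gives $N_G\asymp\varepsilon^{-1/2}$. Any small $\varepsilon$ satisfies $t_{i+1}^2/4\le\varepsilon<t_i^2/4$ for some $i$. The lower bound then shows that $N_G$ is at least of order $\varepsilon^{-1/4}$. Finally, Theorem 3 gives $N_G=O(\varepsilon^{-1/2})$. ∎

The same behaviour occurs in every dimension. Take $F(x)=x_1^2+2\sum_{j\ge2}x_j$, $\alpha=1$, $P(y)=y$ and $y^1=0$. A cut at a point of the first coordinate axis is the one-dimensional cut plus $\sum_{j\ge2}y_j$. All iterates therefore stay on that axis, and Theorem 4 applies. On this problem the (GOP) needs at least order $\varepsilon^{-1/4}$ iterations, while the (SGOP) needs $O(\log(1/\varepsilon))$.
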